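# How Inalienable? Tight Bounds for Human-in-the-Loop Approval in Every Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

An *inalienable human-in-the-loop* (I-HITL) protocol lets a service verify that a human approved an action, even when an AI agent controls the human's platform. Breckenridge et al. determined when such a protocol exists, assuming one incorruptible device, channels of unlimited bandwidth, and symbolic cryptography.

We remove all three assumptions and determine *how much* security a topology offers. For any network of devices, any family of corruptible device sets, and any channel bandwidths, we define a cut parameter $\lambda$. If one-way functions exist, the optimal forgery probability lies between $2^{-\lambda}$ and $3^k2^{-\lambda}$, where $k$ counts the confidential channels of finite, nonzero bandwidth. When $k=0$, it is exactly $2^{-\lambda}$. The protocol needs no setup, and its bound covers any polynomial number of approvals.

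The original characterization is a special case, which now holds against computational adversaries with the same restricted human.

## 1. Introduction

Human approval constrains an AI agent only if the agent cannot produce that approval itself. Breckenridge, Vilardell, Wang, Zhang, and Juels [1] formalize this requirement as I-HITL. Their parties are a human $\mathcal H$, a compromised platform $\mathcal P$, a service $\mathcal S$, and a trusted device $\mathcal T$. Their main theorem states that a secure protocol exists if and only if

- **(i)** the channel $\mathcal H\to\mathcal T$ is authentic or the channel $\mathcal T\to\mathcal H$ is confidential, and
- **(ii)** the channel $\mathcal T\to\mathcal S$ is authentic or the channel $\mathcal S\to\mathcal T$ is confidential.

The proof is symbolic, and a computational treatment is posed as an open problem. The theorem also leaves out some common deployments.

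**Example 1.** A customer's device has a private screen and a keypad but cannot attest to its keys. Her bank can mail her a 20-bit secret, and she can read 20 bits to a clerk who knows her voice. Condition (ii) fails, and a symbolic analysis cannot account for guessing such short strings. We show that the best achievable forgery probability lies between $2^{-40}$ and $3\cdot2^{-40}$.

**Example 2.** A confirmation button carries no data and gives no security alone. Neither does a trusted display that the agent can read. Together they make forgery infeasible, as argued informally in [1]. Security is therefore not a sum of contributions from individual channels.

**Splitting the parties.** One family of attacks explains both examples. The adversary divides the honest parties into three groups. The first takes part in approving a harmless action. The second, which contains the service, takes part in approving the adversary's action. The third is never contacted. Each channel between groups may force the adversary to guess some bits, and we let $\lambda$ be the fewest bits it must guess. Our main theorem says that this attack is optimal up to a factor independent of the bandwidths.

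### Contributions

- *Model.* We give a computational definition of I-HITL with many devices, corruptions, and bounded channels (Sections 2 and 3).
- *Characterization.* We prove that the optimal error satisfies $2^{-\lambda}\le\varepsilon^*\le3^k2^{-\lambda}$ in every topology, and that the factor $3^k$ cannot in general be replaced by $1$ (Section 4).
- *Restricted humans.* We achieve the same bound without cryptography on the human's part in several classes of topologies, including all those of [1] (Section 4.3).
- *Consequences.* We derive a formula for one device, a connectivity criterion for many corruptible devices, and an exact min-cut theorem for authentic channels (Section 5).

Section 6 discusses related work and Section 7 concludes.

## 2. Threat Model

The parties are $\mathcal H$, $\mathcal S$, $\mathcal P$, and any number of *devices*. They share no initial secrets or keys. The adversary controls $\mathcal P$ and one set $Z$ of devices, chosen in advance from a given family. The other parties are *honest* and do not know $Z$. The adversary schedules all messages and decides which requests the human approves. Its goal is a valid proof for a message that the human did not approve.

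As in [1], a human who tries to delegate approval is modeled by weakening channel labels. Our results apply to every labeling, so they cover both weak and strong I-HITL.

### 2.1 Non-goals and limitations

We require a protocol to finish only when everyone cooperates, and we do not address denial of service. Each party enrolls once. Our constructions establish optimal security levels and are not optimized for speed.

Our lower bound allows an arbitrary efficient human. Our fully general upper bound also lets the human compute. Section 4.3 gives conditions under which that ability is unnecessary.

## 3. Quantitative I-HITL

Let $\kappa$ be the security parameter and $\mathcal M=\{0,1\}^\kappa$ the message space. The topology is fixed as $\kappa$ grows. "Efficient" means probabilistic polynomial time, and $\mathrm{negl}$ denotes a negligible function of $\kappa$.

**Definition 1 (Topology).** A topology $\tau$ consists of:

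- a set $V$ of $n$ parties, comprising $\mathcal H$, $\mathcal S$, and the devices;
- a nonempty family $\mathcal Z$ of sets of devices;
- finitely many directed *protected channels* between members of $V$. Each channel $e$ has a label in $\{\mathsf{auth},\mathsf{conf},\mathsf{sec}\}$ and a *width* $w(e)\in\{0,1,2,\dots,\infty\}$.

Every member of $V$ also has unlimited insecure channels to and from $\mathcal P$. Other insecure channels can be routed through $\mathcal P$, so we omit them.

Channels labeled $\mathsf{auth}$ or $\mathsf{sec}$ are *authentic*: the adversary cannot inject messages. Channels labeled $\mathsf{conf}$ or $\mathsf{sec}$ are *confidential*: it learns only that a message was sent, and its length. It can read $\mathsf{auth}$ channels and inject on $\mathsf{conf}$ channels. On every protected channel it can drop, delay, and reorder messages, but cannot modify or duplicate a message in transit.

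An honest sender puts at most $w(e)$ bits on $e$ in an entire execution. A channel is *bounded* if $w(e)<\infty$ and *narrow* if $0<w(e)<\infty$. Empty messages are allowed, and a *button* is an $\mathsf{auth}$ channel of width $0$. We write $k$ for the number of narrow confidential channels and $w(J)$ for the total width of a set $J$ of channels.

**Human.** A *request* $\langle m,a\rangle$ consists of a message $m$ and auxiliary data $a$. The human *approves* $m$ if it receives a request for $m$ and is given external bit $1$ for it. The restricted class $\mathcal C$ of [1] consists of stateless, cryptography-free programs that respond only to approved requests.

**Definition 2 (Protocol).** A protocol consists of efficient interactive procedures $\mathsf{Enroll}$ and $\mathsf{Approve}$ and an efficient predicate $\mathsf{Verify}$. In $\mathsf{Enroll}$, the service may output a public string $\mathsf{vk}$. A session $\mathsf{Approve}(m)$ begins when $m$ is handed to the service, which may then output a proof $\pi$.

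In the *passive run on $m$*, everyone follows the protocol. The parties start in a fixed order, and messages are delivered first-in, first-out. When no enrollment messages remain, $\mathsf{Approve}(m)$ begins. The human is given bit $1$ exactly for requests for $m$.

**Definition 3 (Security).**

- A protocol is *complete* if it has a *schedule*, a sequence of (channel, length) pairs depending only on $\kappa$, with the following property. For every $m$, with probability $1-\mathrm{negl}$, the passive run ends in polynomial time with $\mathsf{Verify}(\mathsf{vk},m,\pi)=1$, and its messages on bounded channels follow the schedule.
- An adversary *forges* if, after any interleaving of enrollment and approval sessions, the service has output $\mathsf{vk}$ and the adversary outputs $(m,\pi)$ with $\mathsf{Verify}(\mathsf{vk},m,\pi)=1$ for an unapproved $m$.
- A protocol has *error* $\varepsilon$ if, for every $Z\in\mathcal Z$, every efficient adversary forges with probability at most $\varepsilon+\mathrm{negl}$.

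Let $\varepsilon^*(\tau)$ be the infimum of the errors of complete protocols.

The schedule prevents a protocol from evading the widths by encoding data in the number or order of messages. It imposes no restriction when all channels are unbounded.

## 4. Characterizing Optimal I-HITL Protocols

### 4.1 Splits

**Definition 4 (Split).** Fix $Z\in\mathcal Z$. A *partition* divides $V\setminus Z$ into sets $A,B,C$ with $\mathcal S\in B$, where $A$ and $C$ may be empty. Parties in $A\cup B$ are *live*.

A channel inside one part, or with an endpoint in $Z$, costs $0$. A channel $u\to v$ of width $w$ between different parts has the following cost.

| Label | $u,v$ both live | $u$ live, $v\in C$ | $u\in C$, $v$ live |
|---|---|---|---|
| $\mathsf{auth}$ | $w$ | $0$ | $\infty$ |
| $\mathsf{conf}$ | $w$ | $w$ | $0$ |
| $\mathsf{sec}$ | $w$ | $w$ | $\infty$ |

The cost of a partition is the sum of its channel costs. A *split* is a partition with $\mathcal H\notin B$. We define $\lambda=\lambda(\tau)$ as the minimum cost of a split over all $Z\in\mathcal Z$, and we set $2^{-\infty}=0$.

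Write $x\Rightarrow y$, and call this an *arc*, for each authentic channel $x\to y$ and each confidential channel $y\to x$. Either kind of channel lets $y$ test $x$. The table gives the following rule.

> **Arc rule.** A channel has nonzero cost only if it yields an arc $x\Rightarrow y$ with $y$ live and $x$ an honest party in a different part. An unbounded channel that yields such an arc has infinite cost.

### 4.2 Matching bounds

Every split yields an attack. The adversary runs one execution around $A$ and another around $B$, simulating the missing parties in each.

**Proposition 5 (Necessary error).** Against every complete protocol, some efficient adversary forges with probability at least $2^{-\lambda}-\mathrm{negl}$, using a single approval session at the service.

Matching this attack takes more than securing each channel separately. Any one channel may be easy to defeat, and the adversary can choose its next target after seeing earlier outcomes. Our protocol lets the service finish only if the checks upstream of it have passed. We then show that a successful adversary must win every guess across some split, and that the probabilities of these guesses multiply.

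**Proposition 6 (Sufficient error).** If one-way functions exist, the protocol of Figure 1 is complete and has error $3^k2^{-\lambda}$.

The protocol uses signatures and tagged commitments, specified in Appendix A.2.

---

**Preparation.** Treat each $\mathsf{sec}$ channel as a $\mathsf{conf}$ channel of the same width together with a button, which carries the empty messages. Discard $\mathsf{conf}$ channels of width $0$.

Messages travel via $\mathcal P$ unless a channel is named. Messages on unbounded channels carry type identifiers. Each enrollment step runs at most once, and early messages are buffered and count as received when processed.

**$\mathsf{Enroll}$**

1. *Views.* Each $v\in V$ generates a signing key pair and sends the public key to $\mathcal P$, which returns the list of all public keys. Party $v$ adopts one well-formed list with its own key in the correct position. This list is its *view* $\sigma_v$ and never changes. It takes no further step until it has a view.

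2. *Checks.* For each channel $e:u\to v$ of positive width $w$:
   - **Unbounded $\mathsf{auth}$.** $u$ sends $\sigma_u$ on $e$. The check at $v$ passes if this equals $\sigma_v$.
   - **Unbounded $\mathsf{conf}$.** $u$ sends $\sigma_u$ and random $\kappa$-bit codes $r_0,\dots,r_{n-1}$ in one message on $e$. Party $v$ keeps the codes only if the received view equals $\sigma_v$. There is no check to pass.
   - **Narrow $\mathsf{auth}$.** $u$ commits to a random $a\in\{0,1\}^w$. After the commit phase, $v$ sends a random $b\in\{0,1\}^w$. On receiving $b'$, party $u$ opens its commitment and sends $a\oplus b'$ on $e$. The check at $v$ passes if it receives a valid opening to some $a'$, and the string on $e$ equals $a'\oplus b$.
   - **Narrow $\mathsf{conf}$.** $u$ sends a random $p\in\{0,1\}^w$ on $e$. Party $v$ commits to the string $p'$ it receives. After the commit phase, $u$ announces $p$. Party $v$ opens if the announcement it receives equals $p'$, and otherwise halts. The check at $u$ passes on a valid opening to $p$.

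   In a commitment for $e$, each endpoint $x$ uses the tag $(e,\sigma_x)$.

3. *Levels.* A party reaches level $0$ when all its checks have passed. At level $i<n$ it sends *signal $i$* along each outgoing arc. It moves to level $i+1$ once it has accepted signal $i$ on every incoming arc. On an arc $x\Rightarrow y$, signal $i$ is:
   - for an $\mathsf{auth}$ channel, the $(i+1)$-st empty message on that channel;
   - for an unbounded $\mathsf{conf}$ channel, the code $r_i$, which $x$ releases only if it kept the codes;
   - for a narrow $\mathsf{conf}$ channel, $x$'s signature on $(\mathsf{level},i)$, verified with the key in $\sigma_y$.

4. *Output.* On reaching level $n$, the service outputs $\mathsf{vk}=\sigma_{\mathcal S}$.

**$\mathsf{Approve}(m)$.** The service sends a request for $m$ to $\mathcal H$. On bit $1$, the human returns a signature on $(\mathsf{approve},m)$, which is the proof. $\mathsf{Verify}$ checks it under the human's key in $\mathsf{vk}$.

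*Figure 1. The protocol for Proposition 6.*

---

Both propositions are proved in Appendix A. Together they give our main result.

**Theorem 7.** If one-way functions exist, then every topology $\tau$ satisfies

$$2^{-\lambda(\tau)}\ \le\ \varepsilon^*(\tau)\ \le\ 3^k\,2^{-\lambda(\tau)}.$$

In particular, negligible forgery probability is achievable if and only if $\lambda=\infty$. If there are no narrow confidential channels, then $\varepsilon^*=2^{-\lambda}$ exactly.

Some loss for narrow confidential channels is unavoidable. The adversary can try a guess on the recipient of a secret before trying one on its sender.

**Proposition 8.** Let $V=\{\mathcal H,\mathcal S\}$, with a single $\mathsf{conf}$ channel $\mathcal S\to\mathcal H$ of width $1$. Then $2^{-\lambda}=1/2$, but $\varepsilon^*\ge3/4$.

### 4.3 Restricting the human

Call $T\in V\setminus\{\mathcal H\}$ a *terminal* if it has at least one of the following interfaces:

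- a *keypad*: an unbounded authentic channel $\mathcal H\to T$;
- a *private display*: an unbounded confidential channel $T\to\mathcal H$;
- a *display with confirmation*: an unbounded authentic channel $T\to\mathcal H$, together with an authentic channel $\mathcal H\to T$ of any width.

**Proposition 9.** Assume one-way functions. In each case below, a complete protocol has error $3^k2^{-\lambda}$, and its human runs a program in $\mathcal C$ during $\mathsf{Approve}$.

- **(a)** All channels are unbounded, or all protected channels at $\mathcal H$ join it to a single terminal. The human takes no part in $\mathsf{Enroll}$.
- **(b)** Every bounded channel at $\mathcal H$ is a button leading to a terminal. During $\mathsf{Enroll}$, the human only records, copies, and compares strings, counts, and tosses coins.
- **(c)** Some device outside every $Z\in\mathcal Z$ has unbounded $\mathsf{sec}$ channels to and from $\mathcal H$. During $\mathsf{Enroll}$, the human only forwards messages.

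## 5. Applying the Characterization

We assume one-way functions throughout this section. The corollaries are proved in Appendix A.5.

### 5.1 One trusted device

Consider the topologies of [1], now with arbitrary widths. Let $w_{xy}$ be the width of the protected channel $x\to y$, or $0$ if there is none. Define

$$s(x,y)=\begin{cases}w_{xy}+w_{yx}&\text{if }x\to y\text{ is authentic},\\ w_{yx}&\text{otherwise, if }y\to x\text{ is confidential},\\ 0&\text{otherwise.}\end{cases}$$

**Corollary 10.** With one incorruptible device $\mathcal T$, at most one channel per ordered pair, and no protected channel between $\mathcal H$ and $\mathcal S$,

$$\lambda=\min\{s(\mathcal H,\mathcal T),\ s(\mathcal T,\mathcal S)\}.$$

For unbounded channels, this value is $\infty$ when (i) and (ii) hold and $0$ otherwise. With Proposition 9(a), we obtain the characterization of [1] against computational adversaries, with a human in $\mathcal C$.

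The formula also proves the claims of Example 2. A button alone, or an $\mathsf{auth}$ display alone, gives $s(\mathcal H,\mathcal T)=0$. A button together with a display of width $c$ gives $s(\mathcal H,\mathcal T)=c$.

Example 1 has channels between $\mathcal H$ and $\mathcal S$, so we apply Definition 4 directly. Its only finite-cost split has $A=\{\mathcal H,\mathcal T\}$ and costs $20+20$. Here $k=1$, and Proposition 9(c) applies.

### 5.2 Many devices

**Corollary 11.** Suppose all channels are unbounded. If, for every $Z\in\mathcal Z$, some path of arcs from $\mathcal H$ to $\mathcal S$ avoids $Z$, then negligible forgery probability is achievable with a human in $\mathcal C$. Otherwise $\varepsilon^*=1$.

By Menger's theorem, any $t$ corrupt devices can be tolerated exactly when there is an arc $\mathcal H\Rightarrow\mathcal S$ or there are $t+1$ such paths sharing no device.

**Corollary 12.** Suppose every protected channel is $\mathsf{auth}$. Let $U_Z$ be the set of parties with a directed path to $\mathcal S$ avoiding $Z$. Let $c_Z$ be the minimum width of an *undirected* $\mathcal H$–$\mathcal S$ cut in the network induced on $U_Z$, with $c_Z=0$ if $\mathcal H\notin U_Z$. Then

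$$\varepsilon^*=2^{-\min_Z c_Z}.$$

Thus channel directions determine which parties matter. Among those parties, bandwidth counts equally in both directions.

## 6. Related Work

**Human–server communication:** Our labels, protocol syntax, and notion of approval come from [1], which builds on the topologies of Basin, Radomirović, and Schläpfer [2]. Both characterizations are symbolic. The keypad and private-display procedures in Proposition 9 are those of [1], and the confirmation procedure formalizes a discussion there.

**Bootstrapping in networks:** Maurer and Schmid [3] give a qualitative calculus for establishing channels through trusted intermediaries. Our arcs follow their rule that confidentiality in one direction yields authenticity in the other. Corollary 11 is in the spirit of that calculus and of connectivity results such as Beimel and Franklin's [4]. These works do not bound forgery in terms of bandwidth.

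**Short strings:** The closest quantitative work is Vaudenay's two-party protocol [5], which we use as our narrow $\mathsf{auth}$ check. Our narrow $\mathsf{conf}$ check adapts the commit-then-open method of the MANA protocols [6]. Hoepman [7] gives two-party key exchange over narrow authentic or private channels, and Naor, Segev, and Smith [8] prove tight two-party bounds without computational assumptions. The collision attack behind Proposition 5 is known for two parties; see [5] and Jiang [9].

Laur and Pasini [10] and Rotem and Segev [11] study groups that authenticate a common short string. To our knowledge, no earlier work gives matching bounds for arbitrary networks with mixed labels and corruptible intermediaries. What is new here is the three-way split and the proof that it determines the optimal error.

**Computation without authentication:** Using a list of public keys to identify a session, so that an adversary can only separate honest parties into groups, is an idea of Barak et al. [12]. We use the commitments of Canetti, Lin, and Pass [13] to analyze concurrent checks.

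## 7. Conclusion

The cheapest split determines the security of human approval in any topology to within $k\log_2 3$ bits. It determines that security exactly when no confidential channel is narrow.

**Takeaway for deployers.** Short codes exchanged once can substitute for attestation, with an error that does not grow with later approvals. The value of a channel depends on the rest of the topology: adding one button can raise $\lambda$ from $0$ to $\infty$.

**Open problems.** We do not know the best possible replacement for $3^k$. We also do not know the optimal error for a human in $\mathcal C$ in every topology with bounded channels.

## Appendix A. Additional Results and Proofs

### A.1 Necessary error

*Proof of Proposition 5.* Assume $\lambda<\infty$, and fix $Z$ and a split $(A,B,C)$ of cost $\lambda$. Call a channel *paired* if it is authentic and joins $A$ and $B$. Call it *guessed* if it is confidential, is not paired, and runs from a live party to an honest party in another part. Let $\alpha$ and $\gamma$ be the total widths of the paired and guessed channels. By Definition 4, $\alpha+\gamma=\lambda$, so all these channels are bounded.

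*Two worlds.* The adversary draws independent uniform $m_A,m_B\in\mathcal M$. For $R\in\{A,B\}$, *world $R$* consists of the real parties in $R$ and fresh simulated copies of all other parties, including $\mathcal P$. The adversary tries to carry out the passive run on $m_R$ in world $R$. It never starts the real parties in $C$.

Each world has its own message queue. The adversary advances both worlds until each has a bounded-channel message at the head of its queue, handles those two messages, and repeats. After the last scheduled message it finishes both runs. It gives up if a run exceeds the time bound or departs from the schedule.

*Delivery.* A message between two real parties in one world is delivered normally. A message between two copies is delivered internally. On a paired channel, the real sender belongs to one world and the real receiver to the other. The adversary delivers the real sender's message to the real receiver, and the copied sender's message to the copied receiver. Two cases remain.

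- *Real sender, copied receiver.* If the channel is $\mathsf{auth}$ or the receiver lies in $Z\cup\{\mathcal P\}$, the adversary reads the message and gives it to the copy. Otherwise the channel is guessed, and the copy receives a uniform string of the scheduled length.
- *Copied sender, real receiver.* Finite cost excludes authentic channels from $C$ to a live party. Since the channel is not paired, it is either $\mathsf{conf}$ or has its sender in $Z\cup\{\mathcal P\}$. In both cases the adversary can supply the message.

*Success probability.* The messages $m_A,m_B$ and the coins of the parties and copies define two ideal passive runs, which are independent and identically distributed. Let $X_R\in\{0,1\}^\alpha$ be the concatenated contents of the paired channels in ideal run $R$, padded with zeros. Set $X_R=0^\alpha$ if that run departs from the schedule. Then

$$\Pr[X_A=X_B]=\sum_x\Pr[X_A=x]^2\ge2^{-\alpha}.$$

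So with probability at least $2^{-\alpha}-\mathrm{negl}$, we have $X_A=X_B$ and $m_A\ne m_B$, and both ideal runs satisfy completeness. Independently, the adversary's uniform strings match the ideal messages on guessed channels with probability at least $2^{-\gamma}$.

When all these events occur, induction on deliveries shows that each world reproduces its ideal run. The real service outputs a valid proof for $m_B$, while the real human approves at most $m_A$. The adversary therefore forges with probability at least $2^{-\lambda}-\mathrm{negl}$. ∎

### A.2 Sufficient error

We use two published consequences of one-way functions, taken as usual to be secure against polynomial-size circuits. Neither needs setup.

**Signatures [14].** There is a signature scheme that is existentially unforgeable under adaptive chosen-message attack.

**CCA-secure commitments [13].** There is a tagged commitment scheme with an interactive commit phase and a one-message opening, checkable against the transcript, that has these properties.

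- *Binding.* Except with negligible probability over the honest receiver's coins, a transcript can be opened to at most one value. We call this the *committed value*, taken to be $\bot$ if there is no unique such value.
- *CCA hiding.* An efficient adversary that adaptively chooses a tag and two values cannot distinguish commitments to them under that tag. This holds even with concurrent access to an oracle that plays the honest receiver under other tags and returns the committed value after each commit phase.

Scaling the security parameter accommodates tags and values of any fixed polynomial length.

The preparation in Figure 1 preserves $k$ and the cost of every partition, because the $\mathsf{sec}$ row of the cost table is the sum of the $\mathsf{conf}$ row and the width-zero $\mathsf{auth}$ row. It can only strengthen the adversary on the channels we use. We may therefore assume that every channel is $\mathsf{auth}$ or $\mathsf{conf}$.

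**Lemma 13 (Enrollment).** Fix $Z$, an efficient adversary, and $t\in\{0,1,\dots,\infty\}$. Except with probability $3^k2^{-t}+\mathrm{negl}$, if the service finishes $\mathsf{Enroll}$, then there is a partition $(A,B,C)$ of cost less than $t$ in which every member of $B$ has view $\sigma_{\mathcal S}$.

This holds for any party set containing $\mathcal S$, even if the adversary obtains signatures on arbitrary messages $(\mathsf{approve},m)$.

*Proof.* Call a narrow $\mathsf{conf}$ channel $u\to v$ between honest parties *defeated* if the check at $u$ passes but $v$ never adopts the view $\sigma_u$. Let $F$ be the set of defeated channels. Let $L$ be the set of honest parties that reach $\mathcal S$ along arcs between honest parties, without using channels in $F$. Let $D$ be the set of narrow $\mathsf{auth}$ channels with both endpoints in $L$. Both $L$ and $D$ are determined by $F$ and $Z$.

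**Step 1: Extracting a partition.** Exclude three events of negligible probability: a signature forgery under an honest key, a binding failure at an honest receiver, and a correct guess of an unreleased code sent between honest parties.

Consider an arc $x\Rightarrow y$ between honest parties whose channel is outside $F$. We claim that if $y$ reaches level $i+1$, then $x$ has reached level $i$.

- For an $\mathsf{auth}$ channel, $x$ must have sent $i+1$ empty messages.
- For an unbounded $\mathsf{conf}$ channel, $x$ must have released $r_i$. This also implies $\sigma_x=\sigma_y$.
- For a narrow $\mathsf{conf}$ channel, the check at $y$ passed and the channel is not defeated, so $\sigma_x=\sigma_y$. Hence $y$ verified the signal under $x$'s real key.

Suppose the service reaches level $n$. Each member of $L$ is at distance at most $n-1$ from it, and so reaches level $1$. Define

$$B=\{v\in L:\sigma_v=\sigma_{\mathcal S}\},\qquad A=L\setminus B,\qquad C=(V\setminus Z)\setminus L.$$

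Take a channel $e\notin F$ of nonzero cost. By the arc rule, its arc $x\Rightarrow y$ has $y\in L$ and $x$ honest in another part. The definition of $L$ gives $x\in L$, so $\sigma_x\ne\sigma_y$. The cases above show that $e$ is not $\mathsf{conf}$. It is not an unbounded $\mathsf{auth}$ channel either, because the check at $y$ passed. Hence $e\in D$, and it costs $w(e)$.

Writing $D_{\ne}$ for the channels of $D$ whose endpoints have different views, we obtain

$$\operatorname{cost}(A,B,C)\le w(F)+w(D_{\ne}).\tag{1}$$

This settles $t=\infty$, so assume that $t$ is finite.

**Step 2: Fixing a pattern.** Call a defeated channel $u\to v$ *early* if $v$ received $u$'s genuine message $p$ and then received the announcement $p$ before $u$ finished the commit phase. Otherwise call it *late*. An execution's *pattern* is the pair $(F_1,F_2)$ of its sets of early and late channels. There are at most $3^k$ patterns.

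Fix one pattern, and with it $F$, $L$, and $D$. Define an experiment $G$ that differs from the real execution in one respect. For each channel $u\to v$ in $F_2$, if $v$ received the genuine message and receives an announcement before $u$ finishes the commit phase, then $v$ halts without comparing.

In a real execution with this pattern, any such announcement is wrong, so $v$ halts anyway. Those executions are therefore unchanged in $G$.

In $G$, define at most one *trial* for each channel $e:u\to v$ in $D\cup F_1\cup F_2$.

- **$e\in D$.** Consider the moment when $v$ is about to draw $b$ and the moment when $u$ receives $b'$. The trial occurs at the later of the two, provided $\sigma_u\ne\sigma_v$. It *hits* if $a\oplus b'=a'\oplus b$, where $a'\ne\bot$ is the value committed to $v$.
- **$e\in F_1$.** The trial occurs when $v$, holding the genuine message, receives an announcement before $u$ finishes the commit phase, provided $\sigma_u\ne\sigma_v$. It hits if the announcement is $p$.
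- **$e\in F_2$.** The trial occurs when $u$ finishes the commit phase, provided $v$ does not then hold the view $\sigma_u$. It hits if the committed value is $p$.

Take an execution with the fixed pattern in which the service finishes and no excluded event occurs. Its trials are exactly those on $F\cup D_{\ne}$. They all hit: on $F_1$ by definition, and elsewhere because the checks passed. By (1), it suffices to prove

$$\Pr_G[\text{all trials hit and their total width is at least }t]\le2^{-t}+\mathrm{negl}.\tag{2}$$

**Step 3: One trial.** For $e\notin J$, let $E_{J,e}$ be the event that the trial on $e$ occurs, the preceding trials are exactly those on $J$, and all of those hit. We claim that

$$\Pr[E_{J,e}\text{ and }e\text{ hits}]\le2^{-w(e)}\Pr[E_{J,e}]+\mathrm{negl}.\tag{3}$$

For $e\in D$, divide $E_{J,e}$ according to which moment comes later. If $b$ is drawn later, then $a,a',b'$ are already fixed and $b$ is uniform. The bound is immediate for that part of the event.

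Let $E$ be the remaining part, or all of $E_{J,e}$ if $e\in F$. On $E$, a hit means that a guess equals a uniform secret $s$:

| Channel | Secret $s$ | Guess |
|---|---|---|
| $e\in D$ | $a$ | $a'\oplus b\oplus b'$ |
| $e\in F_1$ | $p$ | the announcement received by $v$ |
| $e\in F_2$ | $p$ | the value committed to $u$ |

Before the trial, $s$ can affect the adversary's view only through one unopened honest commitment, the one for $e$. Indeed, the confidential message containing $p$ is hidden, and $u$ has not announced $p$. For $e\in F_1$, party $v$'s comparison is the trial itself. For $e\in F_2$, any earlier comparison with the genuine message was removed in $G$.

Construct a CCA distinguisher as follows. It samples $s$ and simulates $G$. It obtains the honest commitment to $s$, if one is made, from its challenger, with challenge values $s$ and $0^{w(e)}$. It lets the oracle play the receiver in every commit phase with an honest receiver. It can thus evaluate the earlier trials and compute the guess without using $s$.

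The distinguisher stops at the trial on $e$. It aborts with output $0$ if it would first have to reveal or compare $s$, or to use the challenge tag with the oracle. Neither happens on $E$. In particular, tags for other channels contain a different channel name, and the two endpoints of $e$ do not share a view.

Have the distinguisher output the indicator of $E$, or alternatively the indicator of "$E$ and the guess equals $s$." By CCA hiding, both probabilities change negligibly when the challenge value is switched to $0^{w(e)}$. After the switch, $s$ is independent of $E$ and the guess. The second probability is then at most $2^{-w(e)}$ times the first. This proves (3).

**Step 4: All trials.** Let $Y_j$ be the product of $2^{w(e)}\mathbf 1[e\text{ hits}]$ over the first $j$ trials, or over all trials if there are fewer than $j$. Then $Y_0=1$, and (3) gives

$$\mathbb E[Y_{j+1}-Y_j]=\sum_{|J|=j}\ \sum_{e\notin J}2^{w(J)}\Bigl(2^{w(e)}\Pr[E_{J,e}\text{ and }e\text{ hits}]-\Pr[E_{J,e}]\Bigr)\le\mathrm{negl},$$

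because the number of terms and all widths involved are constants. The final product therefore has expectation at most $1+\mathrm{negl}$. It is at least $2^t$ on the event in (2), so Markov's inequality proves (2). Summing over the patterns proves the lemma. ∎

*Proof of Proposition 6.* In a passive run, all views agree, all checks pass, and every party reaches level $n$. The order and lengths of messages on bounded channels do not depend on $m$ or the coins. In any execution, an honest sender puts at most one nonempty message on a bounded channel $e$, and it has length $w(e)$. The protocol is therefore complete and respects the widths.

Apply Lemma 13 with $t=\lambda$. A partition of cost less than $\lambda$ is not a split, so $\mathcal H\in B$. Thus $\mathsf{vk}=\sigma_{\mathcal H}$ contains the human's real key. A valid proof for an unapproved message is then a signature forgery. ∎

### A.3 The loss from confidential channels

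*Proof of Proposition 8.* Both splits cost $1$, so $\lambda=1$. If the schedule contains no nonempty message, the attack of Appendix A.1 has nothing to guess and succeeds with probability $1-\mathrm{negl}$. Otherwise the schedule contains exactly one one-bit message.

In a passive run on a uniform message, let $\rho_b$ be the probability that this bit equals $b$. Let $q_b$ be the conditional probability that the run ends with a valid proof, within the time bound, when the bit $b$ is replaced by $1-b$ on delivery.

Run the two worlds with $A=\{\mathcal H\}$ and $B=\{\mathcal S\}$, supplying empty messages as needed. Pause when the copied service has sent a known bit $x_A$ and the real service an unknown bit $x_B$. Deliver $x_B$ to the real human and finish world $A$. If it yields a valid proof, give the copied human $x_A$. Otherwise give it $1-x_A$. Then finish world $B$.

Apart from negligible events, the attack fails only if $x_A\ne x_B$, world $A$ succeeds despite its flipped bit, and world $B$ fails with its flipped bit. The worlds use independent coins and messages, so this has probability

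$$\rho_0\rho_1\bigl(q_0(1-q_1)+q_1(1-q_0)\bigr)\le\tfrac14.\qquad∎$$

### A.4 Restricted humans

*Proof of Proposition 9.* In cases (a) and (b), fix one interface for each terminal $T$. After reaching level $n$, the terminal obtains approval of $m$ as follows.

- *Keypad.* The platform shows $\mathcal H$ a request for $m$ naming $T$. On bit $1$, the human sends $m$ to $T$.
- *Private display.* $T$ sends $\langle m,r\rangle$ with a fresh $\kappa$-bit code $r$. On bit $1$, the human returns $(m,r)$ via $\mathcal P$, and $T$ checks the pair.
- *Display with confirmation.* $T$ displays a request for $m$. On bit $1$, the human sends $T$ an empty message. Until it arrives, $T$ displays no further request, so a declined request blocks this interface.

The terminal then signs $(\mathsf{approve},m)$. A proof consists of signatures from all terminals, verified under $\sigma_{\mathcal S}$. These procedures are complete, and the human's program lies in $\mathcal C$.

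An honest terminal signs only approved messages, except with negligible probability. For a keypad this follows from authenticity, and for a private display from the secrecy of $r$. For a confirmation, at most one request is outstanding and neither channel permits injection or duplication, so the $j$-th confirmation answers the $j$-th request. Confirmations cannot be confused with enrollment signals, because $T$ has received all of those before issuing a request.

It therefore suffices to show that the set $B$ given by Lemma 13, with $t=\lambda$, contains a terminal. We may assume $\lambda>0$.

*Case (a).* Run $\mathsf{Enroll}$ on $V\setminus\{\mathcal H\}$, and suppose $B$ contains no terminal.

First let all channels be unbounded. Since the cost is finite, no arc enters $B$ from another honest enrolling party. No arc enters $B$ from $\mathcal H$, since its head would be a terminal. Placing every honest party outside $B$ in $C$ gives a split of cost $0$, a contradiction.

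Next let all protected channels at $\mathcal H$ join it to the terminal $T$. Add $\mathcal H$ to the part containing $T$, or to $C$ if $T\in Z$. This adds no cost and gives a split of cost less than $\lambda$, again a contradiction.

*Case (b).* Run $\mathsf{Enroll}$ on $V$, omitting the human's key from the list. No narrow channel touches $\mathcal H$, so it needs neither signatures nor commitments, and the proof of Lemma 13 is unchanged.

The partition costs less than $\lambda$, so $\mathcal H\in B$. Some arc $\mathcal H\Rightarrow T$ of $\tau$ has a live head. Otherwise, moving $\mathcal H$ to $C$ would make all its channels free and give a split of cost less than $\lambda$.

If this arc's channel is unbounded, $T$ is a terminal by definition. If it is bounded, $T$ is a terminal by hypothesis. Every terminal shares an unbounded channel with $\mathcal H$. Since both parties are live and the cost is finite, they lie in the same part. Hence $T\in B$.

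*Case (c).* The incorruptible device runs the human's enrollment program as well as its own. The human forwards messages between that program and the human's channels, using the two $\mathsf{sec}$ channels and fixed-length channel names.

The adversary can drop, delay, or reorder forwarded messages and observe their lengths. It could already do all of this on the original channels, so Proposition 6 applies. For approval, the human sends $m$ to the device on bit $1$, and the device signs with the human's key. ∎

### A.5 The corollaries

*Proof of Corollary 10.* Suppose $y\in B$ and $x\notin B$. If $x\in A$, the channels between them cost $w_{xy}+w_{yx}$. If $x\in C$, they cost $\infty$ when $x\to y$ is authentic. Otherwise they cost $w_{yx}$ when $y\to x$ is confidential, and $0$ when it is not. The cheaper placement of $x$ therefore costs $s(x,y)$.

The cheapest split with $\mathcal T\in B$ thus costs $s(\mathcal H,\mathcal T)$. A split with $\mathcal T\notin B$ costs at least $s(\mathcal T,\mathcal S)$. This is attained by placing $\mathcal T$ optimally and putting $\mathcal H$ in the same part. ∎

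*Proof of Corollary 11.* If a path avoids $Z$, then in every split for $Z$ one of its arcs enters $B$ from another part. The arc rule gives infinite cost. If no path avoids some $Z$, let $B$ consist of the parties that reach $\mathcal S$ while avoiding $Z$, and let $A=\varnothing$. This split costs $0$. Now apply Propositions 5 and 9(a). ∎

*Proof of Corollary 12.* In a finite-cost partition, no authentic channel runs from $C$ to a live party, so all of $U_Z$ is live. No channel enters $U_Z$ from another honest party. Placing those other parties in $C$ therefore makes all their channels free.

If $\mathcal H\notin U_Z$, taking $B=U_Z$ gives a split of cost $0$. Otherwise the remaining cost is the total width, in both directions, across a division of $U_Z$ that separates $\mathcal H$ from $\mathcal S$. Its minimum is $c_Z$. Since $k=0$, Theorem 7 gives the result. ∎
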